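# Variational Bayes' method for functions under impulsive noise: Lewis weights and accelerated convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Zhao, Xu, Meng and Leung proposed a mean-field algorithm on function space for linear inverse problems with a Laplace noise model. They tested it on data of which a random fraction is corrupted and the rest is exact. We determine the Gaussian measure that the algorithm returns for such data. Its precision operator is asymptotically deterministic and solves a regularized form of the equation for the $\ell_1$ Lewis weights of the forward operator. Noise densities with a singularity $|t|^{p-2}$ lead to $\ell_p$ Lewis weights instead. The error of the mean has an explicit linear expansion and is negligible compared with the reported standard deviation, so credible intervals of every level have coverage tending to one. The estimates are non-asymptotic, allow any corruption rate below one, and hold for effective dimensions up to order $N/\log N$, where $N$ is the number of data. This range cannot be enlarged. For sufficiently smoothing deconvolution problems, the algorithm converges at the square of the minimax rate for Gaussian noise.

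## 1. Introduction

In many inverse problems, measurement errors come from failed sensors or faulty transmission. Some of the data are then useless, while the others are essentially exact. Such impulsive noise is commonly handled by an $\ell_1$ misfit or, in Bayesian terms, by a Laplace likelihood.

Variational Bayes' methods make these models computable. They were applied to finite-dimensional inverse problems in [2, 3]. Jia et al. [1] formulated them on Hilbert space and derived an iteration for the Laplace likelihood, their Algorithm 2, which assigns a weight to each datum. In their experiments the algorithm recovers a source accurately when half of the data are corrupted, and the corrupted data receive small weights.

This leaves a question about the other half. The residual at an exact datum is nearly zero, so its weight is limited only by the variance of the approximate measure. That variance is in turn determined by the weights. *Which measure results from this feedback, and what do its error bars say about the actual error?*

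The asymptotic theory of variational inference does not cover this situation. The normal approximations of Wang and Blei [4] and Han and Yang [5] concern regular models of fixed dimension. Roy et al. [6] treat a class of likelihoods that includes the Laplace one, and prove convergence of the iteration and near-parametric risk bounds. Nava and Sigrist [7] construct Gaussian approximations for Laplace-type likelihoods from the noise density at zero, which does not exist for impulsive noise.

More is known about point estimates. Minimization of an $\ell_1$ misfit can correct gross errors exactly [8, 9], and it has nonstandard rates for singular noise densities [10]. Hohage, Werner and König [11, 12] proved accelerated rates for Tikhonov regularization with an $L^1$ misfit. These results describe neither the mean nor the covariance of the variational approximation.

Our contributions are as follows.

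- We prove a non-asymptotic approximation of the variational precision operator, in the operator order, and a linear expansion of the variational mean. Neither involves a discretization dimension.
- We identify the limiting precision with a regularized version of the quadratic form introduced by Lewis [13] for subspaces of $L_p$. The exponent $p$ is determined by the noise law near zero.
- We deduce that credible intervals overcover, and we compute rates for deconvolution and for the Helmholtz source problem of [1].

Several ingredients come from earlier work. The contraction argument for Lewis weights is due to Cohen and Peng [14]. Convexity of variational problems of this type was established by Seeger and Nickisch [15], and we use a square-root parametrization as Challis and Barber do [16]. Bounding the sensitivity to each datum and then applying a Poincaré-type inequality is familiar from high-dimensional M-estimation [17]. Here the sensitivity is controlled only where the estimate is already accurate. We remove this circularity by introducing the signs of the errors one at a time.

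Section 2 states the general theory. Section 3 applies it to specific noise models and to the hyper-parameter updates. Section 4 contains examples, and Section 5 concludes. The proofs of the general results are in the Appendix.

## 2. General theory on infinite-dimensional space

In Subsection 2.1 we write down the equations satisfied by the output of the algorithm. In Subsection 2.2 we describe their solution.

### 2.1. Fixed points

Let $\mathcal H$ be a real separable Hilbert space, and let $\mathcal C_0$ be a positive, injective, trace-class operator on it. Let $P$ be the projection onto the first $K$ eigenvectors of $\mathcal C_0$, and put $\Lambda=I+(\lambda-1)P$. After centering, the prior of [1] is $\mathcal N(0,\mathcal C_0^{1/2}\Lambda^{-1}\mathcal C_0^{1/2})$ with $\lambda\sim\mathrm{Gamma}(\alpha_0,\beta_0)$.

We take the truth in the Cameron–Martin space, so $u^\dagger=\mathcal C_0^{1/2}\theta^\dagger$ with $\theta^\dagger\in\mathcal H$. The data $d=Hu^\dagger+\varepsilon$ can then be written as
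$$d_j=\langle\varphi_j,\theta^\dagger\rangle+\varepsilon_j,\qquad j=1,\dots,N,$$
where the rows $\varphi_j\in\mathcal H$ of $H\mathcal C_0^{1/2}$ are deterministic and nonzero.

Let $b=\sqrt{\tau/2}$ be the scale of the Laplace likelihood. At a fixed point of Algorithm 2 of [1], the approximate law of $u$ is $\mathcal N(\bar u,\mathcal C)$. Here $\bar u=\mathcal C_0^{1/2}m$, $\mathcal C=\mathcal C_0^{1/2}A^{-1}\mathcal C_0^{1/2}$, and
$$
\begin{gathered}
A=\Lambda+\sum_j w_j\,\varphi_j\otimes\varphi_j,\qquad m=A^{-1}\sum_j w_jd_j\varphi_j,\qquad w_j=\frac1{bs_j},\\
s_j^2=(d_j-\langle\varphi_j,m\rangle)^2+\sigma_j^2,\qquad \sigma_j^2=\langle\varphi_j,A^{-1}\varphi_j\rangle .
\end{gathered}\tag{2.1}
$$
In these equations $\lambda$ denotes the mean of its variational factor. The updates of $\tau$ and $\lambda$ are stationary exactly when
$$
b=\frac1N\sum_j s_j,\qquad \lambda=\frac{2\alpha_0+K}{2\beta_0+\|Pm\|^2+\operatorname{Tr}(PA^{-1})}.\tag{2.2}
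$$
We first study (2.1) uniformly for $(\lambda,b)$ in a compact rectangle $\Theta\subset(0,\infty)^2$. We return to (2.2) in Section 3.

Bounded positive invertible operators form a complete metric space under the Thompson metric
$$d_T(A,B)=\min\{t\ge0:\ e^{-t}B\preceq A\preceq e^tB\}.$$
A small value of $d_T$ means that the corresponding variances of all linear functionals agree up to a small relative error.

**Lemma 2.1.** *Let $\omega_j:(0,\infty)\to(0,\infty)$ satisfy $|\log\omega_j(\sigma)-\log\omega_j(\sigma')|\le|\log\sigma-\log\sigma'|$. For any bounded positive invertible $\Lambda$, the map*
$$\mathcal T(B)=\Lambda+\sum_j\omega_j\big(\langle\varphi_j,B^{-1}\varphi_j\rangle^{1/2}\big)\,\varphi_j\otimes\varphi_j$$
*has a unique fixed point $B_*$. Moreover, $d_T(B,B_*)\le2d_T(B,\mathcal T(B))$ for every $B$.*

**Lemma 2.2.** *For each $(\lambda,b)$, system (2.1) has exactly one solution. It depends continuously on $(\lambda,b)$.*

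### 2.2. Description of the approximate measure

For the noise law, define
$$\omega(\sigma)=\mathbb E\frac1{(\varepsilon_1^2+\sigma^2)^{1/2}},\qquad \chi(\sigma)=\mathbb E\frac{\sigma^2}{(\varepsilon_1^2+\sigma^2)^{3/2}} .$$
Then $\chi(\sigma)=-\sigma\omega'(\sigma)$ and $\chi(\sigma)\le\omega(\sigma)\le1/\sigma$.

**Assumptions 2.3.** The $\varepsilon_j$ are independent, identically distributed and symmetric. There is $c_0\in(0,1]$ such that $\chi(\sigma)\ge c_0\,\omega(\sigma)$ for $0<\sigma\le1$.

The second condition says that the noise is strongly concentrated at zero. No moments are required.

By Lemma 2.1 there is a unique deterministic operator $\bar A=\bar A(\lambda,b)$ satisfying
$$
\bar A=\Lambda+\frac1b\sum_j\omega(\bar\sigma_j)\,\varphi_j\otimes\varphi_j,\qquad \bar\sigma_j^2=\langle\varphi_j,\bar A^{-1}\varphi_j\rangle .\tag{2.3}
$$
The same lemma gives
$$
d_T\big(\bar A(\lambda,b),\bar A(\lambda',b')\big)\le2\max\{|\log(\lambda/\lambda')|,\ |\log(b/b')|\}.\tag{2.4}
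$$
The leading term of the error will be
$$
L=J^{-1}\Big(\frac1b\sum_j\frac{\varepsilon_j}{(\varepsilon_j^2+\bar\sigma_j^2)^{1/2}}\varphi_j-\Lambda\theta^\dagger\Big),\qquad J=\Lambda+\frac1b\sum_j\chi(\bar\sigma_j)\,\varphi_j\otimes\varphi_j .
$$
The small parameters are
$$
\kappa=\max\Big\{\frac1N,\ \sup_\Theta\max_j\frac1{\omega(\bar\sigma_j)}\Big\},\qquad
\rho=\sup_\Theta\big(\|\bar A^{-1/2}\theta^\dagger\|+\|\bar A^{-1/2}P\theta^\dagger\|\big),
$$
and $\eta=\sqrt{\kappa\log N}+\rho$. Note that $\bar\sigma_j\le\kappa$.

**Theorem 2.4.** *Under Assumptions 2.3, there are positive constants $c,C,N_0$, depending only on $c_0$, $\Theta$ and $K$, with the following property. Let $N\ge N_0$ and $\eta\le c$, and fix $g\in\mathcal H$. With probability at least $1-N^{-2}$, the solution of (2.1) satisfies the following, simultaneously for all $(\lambda,b)\in\Theta$.*

*(i) $d_T(A,\bar A)\le C\eta$, and $|\langle\varphi_j,m-\theta^\dagger\rangle|\le C\eta\,\sigma_j$ for all $j$.*

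*(ii) With $\sigma_g^2=\langle g,A^{-1}g\rangle$,*
$$|\langle g,m-\theta^\dagger\rangle|\le C\eta\,\sigma_g,\qquad |\langle g,m-\theta^\dagger-L\rangle|\le C\eta^2\sigma_g .$$

*(iii) $\|\bar u-u^\dagger\|^2\le C\big(\kappa\log N\cdot\operatorname{Tr}\mathcal C+\rho^2\|\mathcal C\|\big)$.*

**Remark 2.5.** The numbers $\bar\sigma_j^2\omega(\bar\sigma_j)/b$ sum to the effective dimension $\operatorname{Tr}(I-\bar A^{-1}\Lambda)$. For impulsive noise they are comparable to $1/\omega(\bar\sigma_j)$, by (3.1) below. If they are of similar size, the condition on $\kappa$ therefore allows an effective dimension as large as a small multiple of $N/\log N$.

**Remark 2.6.** The theorem becomes false if $\eta$ is only assumed to be bounded. Take $K=0$ and $\theta^\dagger=0$. Let the noise be $0$ with probability $1-r$ and $\pm1$ with probability $r/2$ each, where $0<r<1$. Let the $\varphi_j$ consist of $n$ orthonormal vectors, each repeated $k=\lfloor\log n/(2\log(2/r))\rfloor$ times.

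The equations decouple into $n$ blocks. From (2.3), $\bar\sigma_j^{-2}\ge k(1-r)/(b\bar\sigma_j)$, so $\kappa\log N=O(1)$. Since $n(r/2)^k\ge\sqrt n$, with probability tending to one some block has all its data equal to $1$. In that block $\sigma^2=(1+kw)^{-1}$ and the residual is $\sigma^2\le\sigma$. Hence $w\ge(\sqrt2b\sigma)^{-1}$ and $\sigma\le\sqrt2b/k$. The error $1-\sigma^2$ tends to one while $\sigma\to0$, which contradicts (i).

## 3. Applications to some noise models

### 3.1. Impulsive noise and singular densities

We call a symmetric noise law *impulsive* if $\mathbb P(\varepsilon_1=0)=1-r>0$. The tests in [1] use such laws, with uniformly distributed corruptions. For impulsive noise,
$$
\frac{1-r}\sigma\le\chi(\sigma)\le\omega(\sigma)\le\frac1\sigma,\qquad \lim_{\sigma\to0}\sigma\omega(\sigma)=1-r .\tag{3.1}
$$
Thus Assumptions 2.3 hold with $c_0=1-r$.

Suppose instead that the noise has a symmetric density $f(t)\sim c_f|t|^{p-2}$ as $t\to0$, where $1<p<2$. Rescaling the integration variable by $\sigma$ gives
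$$\omega(\sigma)\sim c_f\,\sigma^{p-2}\int_{\mathbb R}\frac{|t|^{p-2}}{(1+t^2)^{1/2}}\,dt .$$
The same formula holds for $\chi$, with exponent $3/2$ in the denominator. So Assumptions 2.3 hold again.

In both cases $\omega(\sigma)\sim c_\omega\sigma^{p-2}$, with $p=1$ and $c_\omega=1-r$ for impulsive noise. By Lemma 2.1 we may define $A_p$ by
$$
A_p=\Lambda+\frac{c_\omega}b\sum_j\frac{\varphi_j\otimes\varphi_j}{\langle\varphi_j,A_p^{-1}\varphi_j\rangle^{1-p/2}} .\tag{3.2}
$$
In finite dimensions and with $\Lambda$ removed, this is Lewis's equation. The numbers $(c_\omega/b)\langle\varphi_j,A_p^{-1}\varphi_j\rangle^{p/2}$ are then the $\ell_p$ Lewis weights of the forward matrix [13, 14].

### 3.2. The full algorithm

Fix $\mathcal C_0$, $K$, $\theta^\dagger$ and one of the noise laws above. Let $N\to\infty$, with the $\varphi_j$ depending on $N$, and assume that
$$
\kappa\log N\to0,\qquad \langle g,\bar A^{-1}g\rangle\to0\quad\text{for every }g\in\mathcal H .\tag{3.3}
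$$
The second condition expresses identifiability. By (2.4), it holds uniformly on $\Theta$ if it holds at one point. Hence $\eta\to0$.

**Corollary 3.1.** *Under (3.3), the following statements hold.*

*(a) $\sup_\Theta d_T(A,A_p)\to0$ in probability.*

*(b) Let $\ell_N\in\mathcal H$ be deterministic, and let $(\lambda,b)\in\Theta$ be chosen from the data in any way. The central variational credible interval for $\langle\ell_N,u\rangle$, of any fixed positive level, contains $\langle\ell_N,u^\dagger\rangle$ with probability tending to one.*

*(c) Suppose that the interior of $\Theta$ contains*
$$(\lambda_\infty,b_\infty)=\Big(\frac{2\alpha_0+K}{2\beta_0+\|P\theta^\dagger\|^2},\ \mathbb E|\varepsilon_1|\Big).$$
*With probability tending to one, the full system (2.1)–(2.2) has a solution with $(\lambda,b)\in\Theta$. Uniformly over these solutions, $(\lambda,b)\to(\lambda_\infty,b_\infty)$ in probability.*

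For impulsive noise, the limiting covariance therefore depends on the noise law only through the number $(1-r)/\mathbb E|\varepsilon_1|$.

## 4. Concrete examples

In this section the noise is impulsive with $0<r<1$, and $G=\sum_j\varphi_j\otimes\varphi_j$.

### 4.1. A scalar unknown

Let $\mathcal H=\mathbb R$, $K=0$ and $\varphi_j=1$, and fix $b$. Equations (2.3) and (3.1) give $\bar\sigma\sim b/((1-r)N)$, $J\sim\bar\sigma^{-2}$ and $\eta^2=O(\log N/N)$. Theorem 2.4 and the central limit theorem for $L$ yield
$$N\sigma\to\frac b{1-r}\ \text{ in probability},\qquad N^{3/2}(m-\theta^\dagger)\Rightarrow\mathcal N\Big(0,\frac{rb^2}{(1-r)^4}\Big).$$
The reported uncertainty has order $N^{-1}$, whereas the error has order $N^{-3/2}$.

### 4.2. Periodic deconvolution

Let $\mathcal H=L^2(\mathbb R/\mathbb Z)$. Let $\mathcal C_0$ be a Fourier multiplier of size $(1+|k|)^{-2\alpha}$ with $\alpha>1/2$, so that $u^\dagger$ ranges over the Sobolev space $H^\alpha$. The forward map is a multiplier of modulus $\asymp(1+|k|)^{-\beta}$, $\beta\ge0$, followed by evaluation at the points $j/N$. Put $s=2\alpha+2\beta>1$. The $\varphi_j$ are then translates of one function $\varphi$ with $|\hat\varphi(k)|^2\asymp(1+|k|)^{-s}$.

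By (2.4), orders of magnitude can be computed at $\lambda=1$. Uniqueness and translation invariance show that all $\bar\sigma_j$ equal one number $\bar\sigma\le\|\varphi\|$. Thus $\bar A=I+tG$ with $t\asymp1/\bar\sigma$.

On each residue class of frequencies modulo $N$, the operator $G$ has rank one. Its eigenvalue there is $\mu_k\asymp N(1+|k|)^{-s}$, where $|k|\le N/2$ represents the class. Therefore
$$N\bar\sigma\asymp Nt\bar\sigma^2=\sum_k\frac{t\mu_k}{1+t\mu_k}\asymp\min\{N,(N/\bar\sigma)^{1/s}\}.$$
It follows that $\kappa\asymp\bar\sigma\asymp k_*/N$ and $tN\asymp k_*^s$, where $k_*=N^{2/(s+1)}$.

In each class, the sum of $tN|\hat\varphi(k)|^2$ over the frequencies other than the representative is $O((k_*/N)^s)=o(1)$. Hence $\bar A$ is comparable, in the operator order, to the multiplier $1+(k_*/(1+|k|))^s$. This proves (3.3) for every $s>1$.

On the event of Theorem 2.4 we also obtain $\operatorname{Tr}\mathcal C\asymp k_*^{1-2\alpha}$ and $\|\mathcal C\|\asymp k_*^{-2\alpha}$. Part (iii) becomes
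$$\|\bar u-u^\dagger\|\le CN^{-2\alpha/(s+1)}\Big(\rho+N^{\frac{3-s}{2(s+1)}}\sqrt{\log N}\Big).$$

For $s>3$, the error is thus $o(N^{-2\alpha/(s+1)})$ for each $u^\dagger\in H^\alpha$. Since $\rho\le C\|\theta^\dagger\|$, the corresponding $O$-bound is uniform over a small ball of $H^\alpha$. The minimax rate over such a ball in Gaussian white noise of level $N^{-1/2}$ is $N^{-\alpha/(s+1)}$ [18]. For example, $\alpha=1$ and $\beta=2$ give $N^{-2/7}$ in place of $N^{-1/7}$.

### 4.3. Inverse source problem for the Helmholtz equation

In the one-dimensional example of [1], the field at wavenumber $k$ is
$$v(x,k)=\frac1{2ik}\int_0^1e^{ik|x-y|}u(y)\,dy .$$
We observe its real and imaginary parts at $x=0$ and $x=1$, for $N/4$ equispaced wavenumbers in a fixed interval $[k_-,k_+]\subset(0,\infty)$.

Let $u=\mathcal C_0^{1/2}\theta$. Each of the four data functions is analytic in $k$ and bounded by $C\|\theta\|$ on a fixed complex neighborhood of the interval. It is therefore within $N^{-2}\|\theta\|$ of a polynomial of degree $O(\log N)$. By Markov's inequality for derivatives, the modulus of this polynomial is at least half its maximum on a subinterval of length $c/\log^2N$. Consequently,
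$$\langle\varphi_j,\theta\rangle^2\le C\frac{\log^2N}N\langle\theta,G\theta\rangle+CN^{-3}\|\theta\|^2 .$$

Put $\sigma_*=\max_j\bar\sigma_j$. By (3.1), $\bar A\succeq c(I+G/\sigma_*)$. Hence $\sigma_*^2\le C\sigma_*\log^2N/N+CN^{-3}$, and so $\kappa\le C\log^2N/N$.

The Riemann sums $G/N$ converge in norm to an operator $G_\infty$. This operator is injective, because the Fourier transform of a nonzero compactly supported function cannot vanish on an interval. For every $T>0$,
$$\limsup_N\langle g,\bar A^{-1}g\rangle\le C\langle g,(I+TG_\infty)^{-1}g\rangle,$$
and the right side tends to zero as $T\to\infty$. Thus (3.3) holds.

For every corruption rate $r<1$, the reported standard deviations of the measured field values are therefore $O(\log^2N/N)$. The errors are uniformly of smaller order than these standard deviations, including at the corrupted measurements.

## 5. Conclusion

Under impulsive noise, the Laplace-noise algorithm of [1] returns a covariance determined by regularized Lewis weights. Its mean is much more accurate than this covariance indicates, and the leading error is the explicit term $L$.

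The results concern symmetric noise, truths in the Cameron–Martin space, and fixed points whose hyper-parameters stay in a compact set. Asymmetric corruptions and truths as rough as a prior draw are not covered. We have also not determined which initial values lead the iteration to the fixed points of Corollary 3.1(c).

## 6. Appendix

**Proof of Lemma 2.1.** If $d_T(B,B')=t$, each $\langle\varphi_j,B^{-1}\varphi_j\rangle^{1/2}$ differs from its counterpart for $B'$ by a factor of at most $e^{t/2}$. Hence $d_T(\mathcal T B,\mathcal T B')\le t/2$. Both claims follow from the contraction principle. ∎

**Proof of Lemma 2.2.** Let $\mathcal H_0$ be spanned by the $\varphi_j$, by $\theta^\dagger$ and by the range of $P$. Its dimension is $n\le N+K+1$. The operators $\Lambda,A,\bar A,J$ preserve $\mathcal H_0$ and equal the identity on its orthogonal complement. Also $m,L\in\mathcal H_0$. We may therefore work in $\mathcal H_0$.

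Write $\varepsilon_j=a_jy_j\bar\sigma_j$ with $a_j=\pm1$ and $y_j\ge0$. Put
$$x_j=\frac{\bar A^{-1/2}\varphi_j}{\bar\sigma_j},\qquad \gamma_j=\frac{\bar\sigma_j}b,\qquad \tilde\Lambda=\bar A^{-1/2}\Lambda\bar A^{-1/2},\qquad q=\bar A^{-1/2}\Lambda\theta^\dagger .$$
The $x_j$ are unit vectors. As unknowns we use
$$z=\bar A^{1/2}(m-\theta^\dagger),\qquad X=\bar A^{1/2}A^{-1}\bar A^{1/2},$$
and we write $t_j=\langle x_j,z\rangle$ and $v_j=\langle x_j,Xx_j\rangle$. For any $a\in[-1,1]^N$, define
$$
\begin{aligned}
\mathcal E_a(z,X)&=\tfrac12\langle z,\tilde\Lambda z\rangle+\langle q,z\rangle+\tfrac12\operatorname{Tr}(\tilde\Lambda X)-\tfrac12\log\det X+\sum_j\gamma_jS_j,\\
S_j^2&=(a_jy_j-t_j)^2+(1-a_j^2)y_j^2+v_j .
\end{aligned}
$$
The critical points of $\mathcal E_a$ are the solutions of
$$
\tilde\Lambda z+q=\sum_j\gamma_j\frac{a_jy_j-t_j}{S_j}x_j,\qquad X^{-1}=\tilde\Lambda+\sum_j\frac{\gamma_j}{S_j}x_jx_j^T .\tag{6.1}
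$$
When $a$ is the vector of signs of the noise, these equations are (2.1).

Substitute $X=Y^2$, which is a diffeomorphism of the positive definite cone. Then $S_j$ is the Euclidean norm of an affine function of $(z,Y)$. The remaining terms are strictly convex and coercive, and they tend to infinity at the boundary of the cone. Thus $\mathcal E_a$ has exactly one critical point, for every $a$ and $q$. The objective is continuous in $(\lambda,b)$ and locally uniformly coercive, so its minimizer is continuous. ∎

**Proof of Theorem 2.4.** We keep the above notation and fix $(\lambda,b)$ until Step 8. Put $\eta_0=\sqrt{\kappa\log N}\ge\kappa$ and $\tilde J=\bar A^{-1/2}J\bar A^{-1/2}\succeq c_0I$. Constants depend only on $c_0,\Theta,K$, and the upper bound on $\eta$ is chosen last.

By symmetry of the noise, we may take the $a_j$ to be independent uniform signs, independent of the $y_j$. We use an auxiliary sign when $y_j=0$.

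For a pair $\xi=(\dot z,M)$ with $M$ symmetric, write
$$|\xi|^2=|\dot z|^2+\|M\|_{HS}^2,\qquad [\xi]_j^2=\langle x_j,\dot z\rangle^2+\langle x_j,Mx_j\rangle^2\le|\xi|^2 .$$

*Step 1. The magnitudes of the errors.* Let
$$\pi_j=\gamma_j(1+y_j^2)^{-1/2},\qquad \pi_j'=\gamma_j(1+y_j^2)^{-3/2}.$$
By the definitions of $\bar A$ and $J$,
$$\tilde\Lambda+\sum_j\mathbb E\pi_j\,x_jx_j^T=I,\qquad \tilde\Lambda+\sum_j\mathbb E\pi_j'\,x_jx_j^T=\tilde J .$$
We have $\pi_j'\le\pi_j\le\gamma_j\le C\kappa$ and $\gamma_j^2\le(\kappa/b)\,\mathbb E\pi_j$. Hence $\sum_j\gamma_j^2x_jx_j^T\preceq C\kappa I$.

We use the matrix Bernstein inequality [19, Theorem 1.4]. For independent centered symmetric $n\times n$ matrices with $\|Y_j\|\le B$ and $\|\sum_j\mathbb EY_j^2\|\le V$, it states that
$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2V+2Bt/3}\Big).$$
With $B,V\le C\kappa$, it shows that with probability at least $1-N^{-20}$,
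$$
\Big\|\sum_j(\pi_j-\mathbb E\pi_j)x_jx_j^T\Big\|+\Big\|\sum_j(\pi_j'-\mathbb E\pi_j')x_jx_j^T\Big\|\le C\eta_0 .\tag{6.2}
$$
We condition on magnitudes $y_j$ for which (6.2) holds. Then $\sum_j\pi_jx_jx_j^T\preceq2I$. Since $\langle x_j,Mx_j\rangle^2\le|Mx_j|^2$, we obtain
$$
\sum_j\pi_j[\xi]_j^2\le2|\xi|^2,\qquad \sum_j\gamma_j^2[\xi]_j^2\le C\kappa|\xi|^2 .\tag{6.3}
$$

*Step 2. Local stability.* Let $\zeta=(z,X)$ be the critical point of $\mathcal E_a$, for any $a\in[-1,1]^N$ and any $q$. Put $t_*=\max_j|t_j|$, and call $\zeta$ *regular* if $t_*\le1$.

With the $t_j$ frozen, the second equation in (6.1) says that $X^{-1}$ is the fixed point of a map $\mathcal T$ as in Lemma 2.1. At $v_j=1$ we have $|\partial_{t_j}\log S_j|\le1/2$. Together with (6.2), this gives $d_T(I,\mathcal T(I))\le C\eta_0+t_*/2$. Hence
$$
d_T(X,I)\le C(\eta_0+t_*).\tag{6.4}
$$

Suppose that $\zeta$ is regular. On a ball of small constant radius about $\zeta$, the matrix variable and its inverse are bounded, $|t_j|\le2$, and $C^{-1}\le v_j\le C$. In this range of $(t_j,v_j)$ we have $S_j\asymp(1+y_j^2)^{1/2}$, for every $a_j\in[-1,1]$. Differentiation with respect to $(t_j,v_j)$ gives
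$$
|D(\gamma_jS_j)|\le C\gamma_j,\qquad |D^2(\gamma_jS_j)|+|D^3(\gamma_jS_j)|\le C\pi_j .\tag{6.5}
$$
By (6.3) and (6.5), the Hessian of $\mathcal E_a$ is $C$-Lipschitz on the ball.

We next bound the Hessian $\mathbf H$ at $\zeta$ from below. For $\xi=(\dot z,M)$, put
$$\dot t_j=\langle x_j,\dot z\rangle,\qquad f_j=\frac{\langle x_j,Mx_j\rangle}{2\sqrt{v_j}},\qquad M'=X^{-1/2}MX^{-1/2}.$$
Then
$$\langle\xi,\mathbf H\xi\rangle=\langle\dot z,\tilde\Lambda\dot z\rangle+\tfrac12\|M'\|_{HS}^2+\sum_j\frac{\gamma_j}{S_j}\Big(\dot t_j^2-\frac{((t_j-a_jy_j)\dot t_j+\sqrt{v_j}f_j)^2}{S_j^2}\Big).$$
By Cauchy–Schwarz, the last numerator is at most $(S_j^2-v_j/3)(\dot t_j^2+\frac32f_j^2)$. Also $f_j^2\le\frac14|M'X^{1/2}x_j|^2$, so (6.1) gives $\sum_j(\gamma_j/S_j)f_j^2\le\frac14\|M'\|_{HS}^2$. Consequently,
$$\langle\xi,\mathbf H\xi\rangle\ge\langle\dot z,\tilde\Lambda\dot z\rangle+\sum_j\frac{\gamma_jv_j}{3S_j^3}\dot t_j^2+\tfrac18\|M'\|_{HS}^2\ge c|\xi|^2 .$$
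The last inequality uses $\gamma_jv_j/S_j^3\asymp\pi_j'$, (6.2) and $\tilde J\succeq c_0I$.

After shrinking the radius by a constant factor, $\mathcal E_a$ is uniformly strongly convex on the ball. This yields the following principle.

> **(P)** If a smooth function has gradient within $\delta\le c$ of $\nabla\mathcal E_a$ on this ball, then it has a critical point within $C\delta$ of $\zeta$.

Indeed, its outward derivative is positive on the sphere of radius $C\delta$ about $\zeta$. Its minimum over the enclosed ball is therefore interior.

*Step 3. Sensitivity to single coordinates.* In Steps 3–6 we set $q=0$ and denote the critical point by $\zeta(a)$. Suppose that $\zeta(a)=(z,X)$ is regular. For each $j$, let $a^{(j)}\in[-1,1]^N$ agree with $a$ outside coordinate $j$. Put $\zeta^j=(z^j,M^j)=\zeta(a^{(j)})-\zeta(a)$. We claim that
$$
|\zeta^j|\le C\kappa,\qquad Q:=\sup_{|\xi|=1}\sum_j\langle\xi,\zeta^j\rangle^2\le C\kappa .\tag{6.6}
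$$

The first bound follows from (6.5), (P) and uniqueness. For the second, put $W^j=(X+M^j)^{-1}-X^{-1}$. Expanding the equation $\nabla\mathcal E_{a^{(j)}}(\zeta(a^{(j)}))=0$ about $\zeta(a)$ gives
$$
\mathbf H\zeta^j=p^j+r^j-\tfrac12\big(0,\,W^jM^jX^{-1}\big).\tag{6.7}
$$
Here $p^j=(\nabla\mathcal E_a-\nabla\mathcal E_{a^{(j)}})(\zeta(a^{(j)}))$. The term $r^j$ is the Taylor remainder from $\sum_k\gamma_kS_k$, and the last term is the exact remainder from the log-determinant. By (6.5),
$$|\langle\xi,p^j\rangle|\le C\gamma_j[\xi]_j,\qquad |\langle\xi,r^j\rangle|\le C\sum_k\pi_k[\xi]_k[\zeta^j]_k^2 .$$

Let $\xi=(\dot z,M)$ have norm one. By (6.3), $\sum_j\langle\xi,p^j\rangle^2\le C\kappa$. The definition of $Q$ gives $\sum_j[\zeta^j]_k^2\le2Q$ for every $k$. Hence, by Cauchy–Schwarz and (6.3),
$$
\sum_j\Big(\sum_k\pi_k[\xi]_k[\zeta^j]_k^2\Big)^2\le\sum_j2|\zeta^j|^2\sum_k\pi_k[\xi]_k^2[\zeta^j]_k^2\le C\kappa^2Q .\tag{6.8}
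$$

For the last term of (6.7), equation (6.1) shows that $W^j=\sum_k\pi_k\mu_k^jx_kx_k^T$, with $|\mu_j^j|\le C$ and $|\mu_k^j|\le C[\zeta^j]_k$ for $k\ne j$. Since $\sum_k\pi_kx_kx_k^T\preceq2I$,
$$\sum_j(W^j)^2\preceq2\sum_k\pi_k\sum_j(\mu_k^j)^2x_kx_k^T\preceq C(1+Q)I .$$
It follows that
$$\sum_j\big(\operatorname{Tr}(MW^jM^jX^{-1})\big)^2\le C\kappa^2\sum_j\|MW^j\|_{HS}^2\le C\kappa^2(1+Q).$$
Testing (6.7) against $\mathbf H^{-1}\xi$ now gives $Q\le C\kappa+C\kappa^2(1+Q)$. Since $\kappa$ is small, this proves (6.6).

*Step 4. A concentration inequality with a local hypothesis.* Give $\{-1,1\}^k$ the uniform measure. From now on, $a^{(j)}$ is $a$ with its $j$th sign reversed.

> **(C)** Let $Z$ be the maximum of a finite family $\mathcal F$ of functions on the cube, and let $\Delta\ge4\sqrt V$. Suppose that $\mathbb P(Z\le0)\ge1/4$. Suppose also that $\sum_j(f(a)-f(a^{(j)}))^2\le V$ for all $f\in\mathcal F$ whenever $Z(a)\le2\Delta$. Then $\mathbb P(Z\ge\Delta)\le e^{-\Delta^2/(16V)}$.

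To prove this, put $F=\min(Z,\Delta)$. If $Z(a)\le2\Delta$, choosing an $f$ that attains the maximum at $a$ gives
$$\sum_j(F(a)-F(a^{(j)}))_+^2\le V .$$
If $Z(a)>2\Delta$, then every neighbor of $a$ has $Z\ge\Delta$, since otherwise $Z(a)\le\Delta+\sqrt V$. In that case the sum is zero. The displayed bound therefore holds everywhere.

By the Efron–Stein inequality and concentration on the cube [20, Theorems 3.1 and 5.3], this bound implies $\operatorname{Var}F\le V$ and $\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/(4V)}$. Since $\mathbb P(F\le0)\ge1/4$, we have $\mathbb EF\le2\sqrt V\le\Delta/2$. This proves (C).

*Step 5. Introducing the signs one at a time.* Let $(z_k,X_k)=\zeta(a_1,\dots,a_k,0,\dots,0)$. Since $\mathcal E_{-a}(-z,X)=\mathcal E_a(z,X)$, uniqueness shows that $z_k$ is an odd function of the signs and that $z_0=0$. We prove by induction that, for a constant $C_1\ge1$ independent of $k$,
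$$
\mathbb P\big(\langle e,z_k\rangle\ge C_1\eta_0\big)\le N^{-20}\quad\text{for every unit vector }e.\tag{6.9}
$$

Apply the induction hypothesis with $e=\pm x_j$, and then the first bound in (6.6). With probability at least $1-2N^{-19}$,
$$\max_j|\langle x_j,z_k\rangle|\le C_1\eta_0+C\kappa\le\tfrac12 .$$
Now take
$$\mathcal F=\{\langle e,z_k\rangle\}\cup\{\pm\langle x_j,z_k\rangle-\tfrac12:\ j\le N\},\qquad \Delta=C_1\eta_0\le\tfrac14 .$$
By oddness, $\mathbb P(Z\le0)\ge\frac12-2N^{-19}\ge\frac14$. If $Z\le2\Delta$, the critical point is regular. So (6.6) verifies the hypothesis of (C) with $V=C\kappa$, where $C$ depends on neither $k$ nor $C_1$. For large $C_1$, (C) gives (6.9).

*Step 6. The linear expansion.* Now all $a_j$ are signs. Fix a unit vector $e$, and put $\tilde e=\tilde J^{-1}e$. Define
$$\psi_k(t,v)=\frac{a_ky_k-t}{((a_ky_k-t)^2+v)^{1/2}},$$
$$\mathcal R_a(\zeta)=\sum_k\langle x_k,\tilde e\rangle\Big(\gamma_k\psi_k(t_k,v_k)-\gamma_k\psi_k(0,1)+(\mathbb E\pi_k')\,t_k\Big).$$
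Here $\mathbb E\pi_k'$ is the unconditional mean from Step 1. For any $q$, equation (6.1) shows that at the critical point
$$
\mathcal R_a(\zeta)=\Big\langle e,\ z-\tilde J^{-1}\Big(\sum_ka_ky_k\pi_kx_k-q\Big)\Big\rangle .\tag{6.10}
$$
In particular, for $q=0$ the function $R(a)=\mathcal R_a(\zeta(a))$ is odd.

We also need
$$U(a)=\Big\|\sum_ka_ky_k\pi_k'\langle x_k,\tilde e\rangle x_kx_k^T\Big\|_{HS}.$$
Since $y_k\pi_k'\le\gamma_k$, (6.3) shows that both $\mathbb EU^2$ and $\sum_j(U(a)-U(a^{(j)}))^2$ are at most $C\kappa$.

Suppose that $t_*\le T\eta_0$ and $U(a)\le T\eta_0$, where $1\le T\le1/\eta_0$. By (6.4) and (6.6), $|t_k|+|v_k-1|\le CT\eta_0$ at $\zeta(a)$ and at every $\zeta(a^{(j)})$. We have
$$\gamma_k\partial_t\psi_k(0,1)=-\pi_k',\qquad \gamma_k\partial_v\psi_k(0,1)=-\tfrac12a_ky_k\pi_k' .$$
So the two components of $\nabla\mathcal R_a(0,I)$ have norms at most $C\eta_0$, by (6.2), and $U(a)/2$. By (6.5), the first and second derivatives of $\gamma_k\psi_k$ are $O(\pi_k)$. With (6.3), this gives
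$$
|\nabla\mathcal R_a(\zeta(a))|\le CT\eta_0 .\tag{6.11}
$$

Change first the critical point and then the explicit sign $a_j$. This yields
$$
\begin{aligned}
|R(a^{(j)})-R(a)|\le{}&|\langle\nabla\mathcal R_a(\zeta(a)),\zeta^j\rangle|+C\sum_k\pi_k|\langle x_k,\tilde e\rangle|[\zeta^j]_k^2\\
&+CT\eta_0\gamma_j|\langle x_j,\tilde e\rangle| .
\end{aligned}
$$
By (6.11), (6.6), (6.8) and (6.3), the sum of the squares over $j$ is at most $CT^2\eta_0^2\kappa$, with $C$ independent of $T$.

Apply (C) with $\Delta=C_2\eta_0$, $T=C_1+2C_2$ and
$$\mathcal F=\{R/(T\eta_0),\ U-C_1\eta_0\}\cup\{\pm t_j-C_1\eta_0:\ j\le N\}.$$
Oddness of $R$, (6.9) and Markov's inequality for $U^2$ give $\mathbb P(Z\le0)\ge1/4$ for large $N$. On $\{Z\le2\Delta\}$, the preceding bounds and (6.6) give $V=C\kappa$, with $C$ independent of $C_2$. Choose $C_2$ large and repeat the argument for $-e$. With probability at least $1-2N^{-20}$,
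$$
|R|\le C\eta_0^2,\qquad t_*+U\le C\eta_0 .\tag{6.12}
$$

*Step 7. Restoring the truth.* Write $\zeta^\circ=(z^\circ,X^\circ)$ for the critical point with $q=0$, and $\zeta=(z,X)$ for the actual one. Since $|q|\le C\rho$, (P) gives $|\zeta-\zeta^\circ|\le C\rho$. Hence $t_*\le C\eta$ at $\zeta$, and (6.4) proves (i).

For (ii), we may replace $g$ by its projection onto $\mathcal H_0$, which we may assume is nonzero. Take $e$ parallel to $\bar A^{-1/2}g$. The first inequality in (ii) follows from (6.9) for $\pm e$. The Hessian of $\mathcal R_a$ is bounded near $\zeta^\circ$, by (6.3) and (6.5). So (6.11) and (6.12) give
$$|\mathcal R_a(\zeta)|\le C(\eta_0^2+\eta_0\rho+\rho^2).$$
By (6.10), $\mathcal R_a(\zeta)=\langle e,\bar A^{1/2}(m-\theta^\dagger-L)\rangle$. This proves the second inequality.

For (iii), let $(\mu_i,e_i)_{i\le n}$ be the eigenpairs of the compression of $\bar A^{-1/2}\mathcal C_0\bar A^{-1/2}$ to $\mathcal H_0$. Apply (6.9) to all $\pm e_i$. Then
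$$\|\bar u-u^\dagger\|^2=\sum_i\mu_i\langle e_i,z\rangle^2\le C\eta_0^2\sum_i\mu_i+C\rho^2\max_i\mu_i .$$
By (i), $\sum_i\mu_i\le C\operatorname{Tr}\mathcal C$ and $\max_i\mu_i\le C\|\mathcal C\|$. This proves (iii). On the same event $|z|\le C\sqrt N$. The total exceptional probability is at most $CN^{-19}$.

*Step 8. Uniformity in the hyper-parameters.* Take a grid in $\Theta$ of mesh $N^{-5}$. It has $O(N^{10})$ points, so with probability at least $1-N^{-2}$ the conclusions hold at all of them.

For any $(\lambda',b')\in\Theta$, write its objective in the coordinates of a nearest grid point. On the ball of Step 2, the two gradients differ by at most
$$CN^{-5}\Big(1+|z|+\sqrt n+\sum_j\gamma_j\Big)\le CN^{-4}.$$
By (P) and uniqueness, the two solutions differ by at most $CN^{-4}$.

By (2.4), the operator $\bar A$ and the numbers $\bar\sigma_j$ change by relative amounts $O(N^{-5})$. The same is true of $J$, because $|d\log\chi/d\log\sigma|\le2$. Thus $L$ changes by $O(N^{-4})$ in the norm $\|\bar A^{1/2}\cdot\|$. Since $\eta_0^2\ge1/N$, all these changes are absorbed in (i)–(iii). ∎

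**Proof of Corollary 3.1.** Apply Lemma 2.1 to the map in (3.2), with $B=\bar A$. Since $\bar\sigma_j\le\kappa\to0$,
$$d_T(\bar A,A_p)\le2\max_j\Big|\log\frac{\omega(\bar\sigma_j)}{c_\omega\bar\sigma_j^{\,p-2}}\Big|\to0$$
uniformly on $\Theta$. Together with Theorem 2.4(i), this proves (a). Part (b) follows from Theorem 2.4(ii) with $g=\mathcal C_0^{1/2}\ell_N$.

For (c), Theorem 2.4(i) gives $|s_j-|\varepsilon_j||\le C\kappa$ for all $j$. Apply Theorem 2.4(ii) to an orthonormal basis of the range of $P$, and use (3.3). This gives $Pm\to P\theta^\dagger$ and $\operatorname{Tr}(PA^{-1})\to0$ in probability, uniformly on $\Theta$.

By Lemma 2.2, the right sides of (2.2) define a continuous map of $(\lambda,b)$. By the limits just obtained and the law of large numbers, this map converges uniformly in probability to the constant $(\lambda_\infty,b_\infty)$. With probability tending to one it sends $\Theta$ into itself, and Brouwer's theorem gives a fixed point. The uniform convergence also gives the stated limit for all fixed points in $\Theta$. ∎

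## References

[1] J. Jia, Q. Zhao, Z. Xu, D. Meng and Y. Leung, Variational Bayes' method for functions with applications to some inverse problems, arXiv:1907.03889.

[2] B. Jin and J. Zou, Hierarchical Bayesian inference for ill-posed problems via variational method, *J. Comput. Phys.* 229 (2010).

[3] B. Jin, A variational Bayesian method to inverse problems with impulsive noise, *J. Comput. Phys.* 231 (2012).

[4] Y. Wang and D. M. Blei, Variational Bayes under model misspecification, arXiv:1905.10859.

[5] W. Han and Y. Yang, Statistical inference in mean-field variational Bayes, arXiv:1911.01525.

[6] S. Roy, P. Dey, D. Pati and B. K. Mallick, A generalized tangent approximation based variational inference framework for strongly super-Gaussian likelihoods, arXiv:2504.05431.

[7] A. Nava and F. Sigrist, Laplace approximations for mixed-effects and Gaussian process quantile regression, arXiv:2605.21197.

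[8] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51 (2005).

[9] J. Wright and Y. Ma, Dense error correction via $\ell^1$-minimization, *IEEE Trans. Inform. Theory* 56 (2010).

[10] K. Knight, Limiting distributions for $L_1$ regression estimators under general conditions, *Ann. Statist.* 26 (1998).

[11] T. Hohage and F. Werner, Convergence rates for inverse problems with impulsive noise, *SIAM J. Numer. Anal.* 52 (2014).

[12] C. König, F. Werner and T. Hohage, Convergence rates for exponentially ill-posed inverse problems with impulsive noise, *SIAM J. Numer. Anal.* 54 (2016).

[13] D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63 (1978).

[14] M. B. Cohen and R. Peng, $\ell_p$ row sampling by Lewis weights, *Proc. STOC* (2015).

[15] M. W. Seeger and H. Nickisch, Large scale Bayesian inference and experimental design for sparse linear models, *SIAM J. Imaging Sci.* 4 (2011).

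[16] E. Challis and D. Barber, Gaussian Kullback–Leibler approximate inference, *J. Mach. Learn. Res.* 14 (2013).

[17] L. Lei, P. J. Bickel and N. El Karoui, Asymptotics for high dimensional regression M-estimates: fixed design results, *Probab. Theory Related Fields* 172 (2018).

[18] L. Cavalier, Nonparametric statistical inverse problems, *Inverse Problems* 24 (2008).

[19] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).

[20] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
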